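# The Number of Steps in the Successive Approximate Algorithm for Best Approximation from a Polyhedron

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty intersection of $r$ closed half-spaces in a Hilbert space, with normals spanning a subspace of dimension $n$, and let $x\notin K$ lie outside at most $s$ of the half-spaces. Xu's successive approximate algorithm reaches the best approximation $P_K(x)$ in finitely many steps. For fixed $n$, his bound on their number has order $sr^{n-2}$. We show that for fixed $n\ge3$ the true worst-case order is $r^{(n-1)/2}$ if $n$ is odd and $sr^{n/2-1}$ if $n$ is even. Our upper and lower bounds differ by a factor of at most $C^n$, with $C$ absolute. More than $2^{\lfloor n/2\rfloor}$ steps may be needed even when $r=n$ and the normals are arbitrarily close to orthonormal. We also treat half-spaces whose offsets are independent random variables with densities at most $1/\sigma$. If $r$ and $\operatorname{dist}(x,K)/\sigma$ are polynomially bounded in $n$, then with high probability $\exp(n^{1/2+o(1)})$ steps suffice from every starting point. For the worst starting point, the exponent $1/2$ cannot be lowered.

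## 1. INTRODUCTION

Let $K$ be a nonempty intersection of $r$ closed half-spaces in a real Hilbert space $X$, and let $x\notin K$. Dykstra's algorithm converges to the best approximation $P_K(x)$ at a geometric rate (Deutsch and Hundal [1]), but in general it does not terminate. Xu [2] introduced the *successive approximate algorithm*, which produces from any $x_0\in K$ a finite sequence $x_0,\dots,x_k$ in $K$ with $x_k=P_K(x)$. The errors decrease and have computable bounds. If the normals span a subspace of dimension $n$ and $x$ lies outside $s$ of the half-spaces, his theorem gives

$$k\le 1+\sum_{i=1}^{n-1}\left[\binom ri-\binom{r-s}i\right].\tag{1.1}$$

For fixed $n$ this has order $sr^{n-2}$, and for $r=n=s$ it equals $2^n-1$. Xu remarked that $k$ may be much smaller in practice.

The sequence consists of the corners of the path of steepest descent of $\|\cdot-x\|^2$ in $K$. Langlois, Onwunta, and Darbon [3] recently studied this path for general convex quadratic programs. For projections, they obtain finite termination from the fact that no active set occurs twice, which is also the principle behind (1.1). For a linear objective, the corresponding procedure is the gravitational method of Chang and Murty [4], and Morin, Prabhu, and Zhang [5] showed that it can take exponentially many steps. For a different curve, the projection of a ray onto a polytope, Gupta, Mortagy, and Pokutta [6] bounded the number of corners in terms of the number of faces. To our knowledge, the order of $k$ has not been determined, in the worst case or for typical data.

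In this paper we replace (1.1) by a bound with about half the exponent of $r$. We prove that the new bound has the right order, in both $r$ and $s$, in every fixed dimension $n\ge3$. We also sharpen Xu's error estimates, and we show that good conditioning of the normals does not prevent exponentially long sequences. We then give Xu's remark a quantitative form. For arbitrary normals and random offsets, $k$ is with high probability subexponential in $n$, provided that $r$ and the ratio of $\operatorname{dist}(x,K)$ to the noise level are polynomially bounded. A second construction shows that this bound is nearly optimal for the worst starting point.

Several ideas come from elsewhere. The worst-case upper bound rests on McMullen's theorem [7]. The matching examples are tilted products of polygons, in the spirit of Klee and Minty [8] and of Amenta and Ziegler [9], who constructed simplex paths with $\Theta(r^{\lfloor n/2\rfloor})$ vertices. The random model is a form of the smoothed analysis of Spielman and Teng [10]. Estimating the gain of a potential over a block of steps by a union bound is standard in the smoothed analysis of local search [11]. Michel and Scott [12] obtained a smoothed lower bound of the form $2^{\Omega(\sqrt n)}$ for a local search method for Max-Cut.

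Our results concern Xu's sequence, and hence the steepest descent path. For rational data, the projection itself can be computed in polynomial time by other methods [13].

## 2. MAIN RESULTS

We use the notation of [2]. Let $f_1,\dots,f_r\in X$ be unit vectors, let $c_1,\dots,c_r\in\mathbb R$, and put

$$H_i=\{y\mid\langle y,f_i\rangle=c_i\},\qquad K_i=\{y\mid\langle y,f_i\rangle\le c_i\},\qquad K=\bigcap_{i=1}^rK_i .$$

The $H_i$ are distinct and $K\neq\varnothing$. After a translation, the point to be approximated is the origin $O\notin K$. Write $x^*=P_K(O)$, and let $r_-$ be the number of indices with $c_i<0$. The space $X_n=\operatorname{span}\{f_i\}$ has dimension $n\ge2$. For $I\subset\{1,\dots,r\}$ and $y\in X$, put

$$H(I)=\bigcap_{i\in I}H_i,\quad K(I)=\bigcap_{i\in I}K_i,\quad P_I=P_{H(I)}(O),\quad I(y)=\{i\mid y\in H_i\}.$$

**DEFINITION** (Xu [2]). Let $x_0\in K$, let $x_0'$ be its projection on $X_n$, and let $x_1$ be the point of $K\cap[x_0',O]$ nearest to $O$. The points $x_0,\dots,x_k$ form a *successive approximate sequence* if for each $1\le j<k$ there is a set $I_j\subset I(x_j)$ such that

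(a) $0<|I_j|<n$, and the $f_i$, $i\in I_j$, are linearly independent;

(b) $p_j:=P_{I_j}$ is a nonzero combination of these $f_i$ with nonpositive coefficients;

(c) $x_{j+1}=(1-\lambda_j)x_j+\lambda_jp_j$ is the point of $K\cap[x_j,p_j]$ nearest to $p_j$, and $x_{j+1}\ne x_j$.

By the Theorem of [2], each $x_0\in K$ starts exactly one maximal sequence of this kind. It is finite, it ends at $x_k=x^*$, and $\|x_1\|>\dots>\|x_k\|$. From now on, $k$ refers to this maximal sequence. Set

$$\varphi_d=\sum_{i=0}^d2^i\binom{r-n+\min\{i,d-i\}}{r-n}.$$

**THEOREM 1.** *For every $x_0\in K$ the following hold.*

(i) *For $1\le j<k$,*

$$\|x_{j+1}-x^*\|\le(1-\lambda_j)\|x_j-x^*\|,\tag{2.1}$$

$$\|x_{j+1}-x^*\|^2+\|p_j-x^*\|^2\le\|x_{j+1}\|^2-\|p_j\|^2.\tag{2.2}$$

(ii) *The number of steps satisfies*

$$k\le\tfrac12\bigl(n+1+\min\{\varphi_n,\ r_-\varphi_{n-1}\}\bigr).\tag{2.3}$$

*If $r=n$, then also $k\le2^{n-1}+n/2$.*

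Part (i) sharpens (2.4) and (2.5) of [2]. Inequality (2.1) is the discrete form of the classical contraction property of gradient flows [14].

Let $W(n,r,s)$ be the largest value of $k$ over all systems of $r$ half-spaces with $\dim X_n=n$ and $r_-\le s$, and over all starting points.

**THEOREM 2.** (i) *Let $3\le n\le r$ and $1\le s\le r$. Put $m=\lfloor(n-1)/2\rfloor$, and let $s_n=s$ for even $n$ and $s_n=1$ for odd $n$. Then*

$$\frac{s_n}{2n}\left(\left\lfloor\frac rn\right\rfloor+1\right)^m<W(n,r,s)\le n+6s_n\left(\frac{22r}n\right)^m.\tag{2.4}$$

*Thus, for fixed $n$, $W(n,r,s)$ has order $r^{(n-1)/2}$ if $n$ is odd and $sr^{n/2-1}$ if $n$ is even.*

(ii) *For every $n\ge2$ and $0<\eta<1$, there are a system with $r=n$ and $|\langle f_i,f_l\rangle|\le\eta$ for $i\ne l$, and a starting point, such that $k>2^{\lfloor n/2\rfloor}$ and*

$$\|x_j-x^*\|\ge(1-\eta)\|x_0-x^*\|,\qquad j\le2^{\lfloor n/2\rfloor}.\tag{2.5}$$

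For exactly orthonormal $f_i$, by contrast, the coordinates move independently and $k\le n+1$.

In the next theorem the normals are arbitrary and only the offsets are random.

**THEOREM 3.** *Fix $f_1,\dots,f_r$. Let $c_1,\dots,c_r$ be independent random variables with densities at most $1/\sigma$, and let $0<\eta<1$. With probability at least $1-\eta$ the following holds: if $K\neq\varnothing$ and $O\notin K$, then for every $x_0\in K$,*

$$k\le1+A+4\left(\frac{r\|x^*\|}{\sigma\eta}\right)^2A^4,\qquad A=\exp\sqrt{n\log(2n)\log(er/n)}.\tag{2.6}$$

If $r$, $\|x^*\|/\sigma$, and $1/\eta$ are polynomially bounded in $n$, this gives $k\le\exp(n^{1/2+o(1)})$. If $n$, $\sigma$, and $\eta$ are fixed and $\|x^*\|$ is bounded, it gives $k\le r^{2+o(1)}$. The exponent $1/2$ in the first statement is optimal.

**THEOREM 4.** *For every $n\ge144$, there are a basis $f_1,\dots,f_n$ of unit vectors of $\mathbb R^n$ and an axis-parallel cube $Q\subset\mathbb R^n$ of side $10^{-6}$ with the following property. For every $(c_1,\dots,c_n)\in Q$ we have $0<\|x^*\|\le\sqrt{2n}$, and some $x_0\in K$, depending on the $c_i$, gives*

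$$k\ge2^{\lfloor\sqrt n/12\rfloor}.$$

## 3. PROOF OF MAIN RESULTS

The points $x_0',x_1,\dots,x_k$ and $p_j$ lie in $X_n$, so we assume $X=X_n$ and $x_0=x_0'$. Relations involving derivatives or step functions are understood to hold outside a finite set of times. The normal cone of $K$ at $y$ is denoted by $N_K(y)$.

The first lemma collects facts that are largely implicit in [2].

**LEMMA 1.** *Let $1\le j<k$. Then*

$$\langle y-p_j,p_j\rangle\ge0\quad\text{for }y\in K(I_j),\quad\text{with equality on }H(I_j),\tag{3.1}$$

*and $p_j=P_{K(J)}(O)$ whenever $I_j\subset J\subset I(x_j)$. If $j\le k-2$, then $\lambda_j<1$, $I(x_{j+1})\not\subset I(x_j)$, and*

$$\|p_{j+1}\|^2-\|p_j\|^2\ge\|p_{j+1}-p_j\|^2>0.\tag{3.2}$$

*Proof.* Write $p_j=\sum_{i\in I_j}\alpha_if_i$ with $\alpha_i\le0$. Then $\langle y-p_j,p_j\rangle=\sum\alpha_i(\langle y,f_i\rangle-c_i)$, which gives (3.1). Since $\lambda_j>0$ and $x_{j+1}\in K$, we have $p_j\in K(I(x_j))\subset K(J)\subset K(I_j)$. Hence $p_j=P_{K(J)}(O)$ by (3.1).

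Let $j\le k-2$. If $p_j$ were in $K$, we would have $x_{j+1}=p_j=x^*$, which is false. So $\lambda_j<1$, and some $i\in I(x_{j+1})$ satisfies $\langle p_j,f_i\rangle>c_i$. This index is not in $I(x_j)$, because $p_j\in K(I(x_j))$. As $p_{j+1}\in K(I(x_{j+1}))$, we also get $p_{j+1}\neq p_j$. Finally, $I_j\subset I(x_{j+1})$, so (3.1) applies to $y=p_{j+1}$ and yields (3.2). ∎

**LEMMA 2.** *A face of $K$ of dimension at most $d$, possibly $K$ itself, has at most $\varphi_d$ nonempty faces.*

*Proof.* We use the upper bound theorem [7] in the following form (see [15, Chap. 8]). A $d$-dimensional polytope with at most $d+1+a$ facets has at most $\sum_{i=0}^d2^ih_i$ nonempty faces, itself included, where $h_i=h_{d-i}=\binom{a+i}{i}$ for $i\le d/2$.

Since $\varphi_d$ increases with $d$, we may assume that the face $F$ has dimension exactly $d$. At least $n-d$ of the $H_i$ contain $F$, so $F$ has at most $r-n+d$ facets. Because the $f_i$ span $X$, the set

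$$F\cap\Bigl\{y\Bigm|-\sum_i\langle y,f_i\rangle\le M\Bigr\}$$

is bounded. For large $M$ it is a $d$-dimensional polytope that meets the relative interior of every nonempty face of $F$. It therefore has at least as many faces as $F$. Apply the upper bound theorem with $a=r-n$. ∎

**LEMMA 3.** *The polygon $x_0,x_1,\dots,x_k$ is traversed monotonically by a continuous, piecewise smooth curve $y(t)$, $t\ge0$, which either tends to $x_k$ or comes to rest there, and*

$$y'=-y-\sum_i\Lambda_if_i,\qquad\Lambda_i\ge0,\qquad\Lambda_i=0\ \text{ for }i\notin I(y).\tag{3.3}$$

*Here $\Lambda$ is a step function with at most $k$ jumps.*

*Proof.* Put $p_0=O$ and $p_k=x^*$. On the segment $[x_j,x_{j+1}]$, solve $y'=p_j-y$. This takes finite time unless $x_{j+1}=p_j$, which can happen only for $j=k-1$. If $x_k$ is reached, continue with $y'=p_k-y=0$. Equation (3.3) follows from condition (b) of the Definition and, on the last piece, from the optimality conditions for $x^*$ [2, Lemma 3]. ∎

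For Theorem 2 we construct curves that nearly satisfy a similar equation with a constant drift. A *$\delta$-motion* $(K,w,z)$ consists of a polyhedron $K\subset\mathbb R^D$, a vector $w$, and a continuous piecewise affine curve $z:[0,1]\to K$ such that

$$z'\in w+g-N_K(z)\qquad\text{for some }g\text{ with }\int_0^1\|g\|\,dt\le\delta.$$

Any other time interval can be rescaled to $[0,1]$. This multiplies $w$ by a positive number and leaves $\delta$ unchanged.

The *trace* of a curve is the plane curve formed by its last two coordinates. A plane curve $\gamma$ has $M$ *bends* if there are $M$ disjoint intervals $[t',t'']$, each containing a time $t$ with $\gamma(t)\notin[\gamma(t'),\gamma(t'')]$.

**LEMMA 4.** *Let $\gamma$ have $M$ bends. There is a $\delta>0$, depending only on $\gamma$, with the following property. Let $(K,w,z)$ be a $\delta$-motion with trace $\gamma$. Suppose that the normals of $K$ span the space and that one of them has positive inner product with $w$. Then, for all small $\kappa>0$, the successive approximate sequence from $x_0=z(0)$ to the point $x=x_0+w/\kappa$ has $k>M$. Moreover, $x_1,\dots,x_M$ stay bounded as $\kappa\to0$.*

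*Proof.* Choose $\delta$ so that every curve uniformly within $2\delta$ of $\gamma$ has bends on the same intervals. For small $\kappa$ we have $x\notin K$. Take the curve $y$ of Lemma 3, with $x$ in the role of $O$, and put $Y(t)=y(\kappa t)$. Then

$$Y'\in w-\kappa(Y-x_0)-N_K(Y).$$

Let $\Delta=Y-z$. Monotonicity of the normal cone gives

$$\langle\Delta',\Delta\rangle\le-\kappa\|\Delta\|^2-\langle\kappa(z-x_0)+g,\Delta\rangle\le\bigl(\kappa\|z-x_0\|+\|g\|\bigr)\|\Delta\|.$$

Since $\Delta(0)=0$, it follows that $\|\Delta\|\le\delta+\kappa\max\|z-x_0\|\le2\delta$ on $[0,1]$ for small $\kappa$.

So the trace of $Y$ has $M$ bends. During each of the corresponding intervals, $Y$ passes one of $x_1,\dots,x_{k-1}$, since otherwise it would move monotonically along one segment. Each of these points is passed only once. Hence $k-1\ge M$, and $x_1,\dots,x_M$ lie on $Y([0,1])$, within $2\delta$ of $z([0,1])$. ∎

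Our building block is a motion in the plane. Given $N\ge1$ and angles $0=\theta_0<\theta_1<\dots<\theta_N<\pi/2$, put

$$d_i=(\cos\theta_i,\sin\theta_i),\qquad a_i=(\sin\theta_i,-\cos\theta_i).$$

Define a continuous curve $\zeta$ on $[0,N+1]$ by $\zeta(0)=0$ and

$$\zeta'=\cos\theta_i\,d_i=d_0-\sin\theta_i\,a_i\quad\text{on }(i,i+1),\qquad0\le i\le N.\tag{3.4}$$

Since $\langle a_i,d_l\rangle=\sin(\theta_i-\theta_l)$, there is a $\rho>0$ such that, for $1\le i\le N$,

$$\langle a_i,\zeta(t)-\zeta(i)\rangle\le-\rho\operatorname{dist}(t,[i,i+1]),\quad\text{with equality on }[i,i+1].\tag{3.5}$$

Thus $\zeta$ is a $0$-motion with drift $d_0$ in the polygon $\{v\mid\langle a_i,v-\zeta(i)\rangle\le0,\ 1\le i\le N\}$, and it has $N$ bends. The next lemma uses the edges of this polygon to run a given motion and reset it, alternately.

**LEMMA 5.** *Let $(K,w,u)$ be a $\delta$-motion in $\mathbb R^D$, with $\delta>0$, and let $N\ge1$. One can intersect $\mathbb R^2\times K$ with $N$ new half-spaces to obtain an $(N+2)\delta$-motion $(\tilde K,\tilde w,z)$ of either of the following forms.*

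(A) *The new trace contains $\lfloor N/2\rfloor+1$ copies of the old trace, on disjoint time intervals.*

(B) *The new trace contains $\lceil N/2\rceil$ such copies, and $\tilde w$ is orthogonal to all the old normals.*

*In both forms, the new trace depends only on the old trace and on $N$. The new unit normals can be taken arbitrarily close to $(a_1,0),\dots,(a_N,0)$, and they have positive inner products with $\tilde w$. The vector $(d_N,0)$ is a recession direction of $\tilde K$ and has positive inner product with $\tilde w$.*

*Proof.* We define a curve $U:[0,N+1]\to K$ and vectors $w_0,\dots,w_N$. Each interval $[i,i+1]$ is of one of three types.

- On a *run*, $U(t)=u(t-i)$ and $w_i=w$.
- On a *return*, $U$ moves affinely from $u(1)$ to $u(0)$, and $w_i=u(0)-u(1)$.
- On a *rest*, $U=u(0)$ and $w_i=0$.

In form (A), runs and returns alternate, beginning with a run. In form (B), the first interval is a rest, and the same alternation follows. In both forms, $U'=w_i+g-\nu$ on $(i,i+1)$, where $\nu\in N_K(U)$ and $\int_0^{N+1}\|g\|\le(N+1)\delta$.

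For $1\le i\le N$ put $b_i=(w_0-w_i)/\sin\theta_i$. Choose a continuous piecewise affine $\xi:[0,N+1]\to\mathbb R^2$ with

$$\langle a_i,\xi(t)\rangle+\langle b_i,U(t)\rangle=0\quad\text{on }[i,i+1],\qquad1\le i\le N.\tag{3.6}$$

Such a $\xi$ exists. At an integer time, (3.6) imposes at most two equations, and they are independent. Between consecutive integers it prescribes at most the component along $a_i$, and the component along $d_i$ can be interpolated affinely. On $[0,1]$ we take $\xi$ constant.

For $\varepsilon>0$ set

$$\tilde K=\{(v,v')\in\mathbb R^2\times K\mid\langle a_i,v-\zeta(i)/\varepsilon\rangle+\varepsilon\langle b_i,v'\rangle\le0,\ 1\le i\le N\},$$

$$\tilde w=(d_0/\varepsilon,\ w_0),\qquad z=(\zeta/\varepsilon+\varepsilon\xi,\ U).$$

At $z(t)$, the left side of the $i$th new inequality equals

$$\varepsilon^{-1}\langle a_i,\zeta(t)-\zeta(i)\rangle+\varepsilon\bigl(\langle a_i,\xi(t)\rangle+\langle b_i,U(t)\rangle\bigr).$$

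By (3.5) and (3.6), this vanishes on $[i,i+1]$. Elsewhere it is at most $(L\varepsilon-\rho/\varepsilon)\operatorname{dist}(t,[i,i+1])$, where $L$ is a Lipschitz constant independent of $\varepsilon$. So $z$ stays in $\tilde K$ for small $\varepsilon$.

By (3.4), on $(i,i+1)$ we have

$$z'=\tilde w+(\varepsilon\xi',g)-\frac{\sin\theta_i}\varepsilon(a_i,\varepsilon b_i)-(0,\nu),$$

where the third term is absent for $i=0$. Both subtracted vectors belong to $N_{\tilde K}(z)$. We therefore have an $(N+2)\delta$-motion as soon as $\varepsilon\int\|\xi'\|\le\delta$. Its trace is that of $U$. For small $\varepsilon$, the remaining assertions follow from the formulas for $\tilde K$ and $\tilde w$, the inequalities $\langle a_i,d_N\rangle\le0$, and the fact that $w_0=0$ in form (B). ∎

Theorem 4 requires a doubling mechanism in which errors do not grow from one stage to the next. In Lemma 6 and in the proof of Theorem 4, we fix

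$$\varepsilon=10^{-6},\qquad\beta_i=1+i/10\quad(1\le i\le4),$$

and $a\pm b$ denotes a number in $[a-b,a+b]$.

A step function $u$ on $[0,1]$ is a *train of $P$ pulses* if there are $P$ intervals $[t_q,t_q+\tau_q]$ with $\tau_q>0$, called the pulses, such that

- the longer intervals $[t_q,t_q+3\tau_q/2]$ are disjoint and lie in $[0,1]$;
- $|u-1|\le20\varepsilon$ on the pulses, and $|u|\le10\varepsilon$ elsewhere.

**LEMMA 6.** *On $[0,1]$, let $s_1,\dots,s_4\ge0$ be continuous and piecewise affine, and let $u$ and $\mu_1,\dots,\mu_4$ be step functions. Suppose that*

$$\mu_i\ge0,\qquad\mu_is_i=0,\qquad s_i'-\mu_i=-1+\beta_iu\pm2\varepsilon.\tag{3.7}$$

*Put $\hat u=\mu_1-\mu_2+\mu_3-\mu_4$.*

(a) *If $u$ is a train of $P$ pulses and all $s_i(0)=0$, then $\hat u$ is a train of $2P$ pulses.*

(b) *If $u=0$ and $s_i(0)=i/10$, then $\hat u$ is a train of two pulses.*

*Proof.* Put $v_i=s_i'-\mu_i$. Outside a finite set of times, either $s_i>0$, $\mu_i=0$, and $s_i'=v_i$, or else $s_i=s_i'=0$ and $\mu_i=-v_i$. On a pulse, $v_i=i/10\pm30\varepsilon$ is positive, so the first alternative holds. Off the pulses, $v_i=-1\pm16\varepsilon$, so $s_i$ decreases until it reaches zero and then stays there.

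(a) Suppose that all $s_i$ vanish at the start of a pulse of length $\tau$. At its end, $s_i=(i/10\pm30\varepsilon)\tau$. Measuring time from the end of the pulse, $s_i$ returns to zero at

$$h_i=(i/10\pm40\varepsilon)\tau.$$

Thus $0<h_1<h_2<h_3<h_4<\tau/2$. By induction, all $s_i$ vanish at the start of every pulse.

During the pulse and until $h_1$, we have $\hat u=0$. At all times outside such periods, $|u|\le10\varepsilon$, and the vanishing $s_i$ are $s_1,\dots,s_q$ for some $1\le q\le4$. For these indices $\mu_i=1-\beta_iu\pm2\varepsilon$. For $q=1,2,3,4$, respectively, $\hat u$ therefore equals

$$1-1.1u\pm2\varepsilon,\qquad0.1u\pm4\varepsilon,\qquad1-1.2u\pm6\varepsilon,\qquad0.2u\pm8\varepsilon.$$

Hence $|\hat u-1|\le18\varepsilon$ on the intervals $[h_1,h_2]$ and $[h_3,h_4]$ following each pulse, and $|\hat u|\le10\varepsilon$ elsewhere. When prolonged by half their lengths, these intervals end by $(0.25+80\varepsilon)\tau<h_3$ and $(0.45+80\varepsilon)\tau<\tau/2$, respectively. So $\hat u$ is a train of $2P$ pulses.

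(b) The initial state is that at the end of a pulse of length $1$, and the same calculation applies. ∎

*Proof of Theorem 1.* (i) Put $y=x_{j+1}$. Optimality of $x^*$ gives $\langle y-x^*,x^*\rangle\ge0$. By (3.1), $\langle x^*-y,p_j\rangle=\langle x^*-p_j,p_j\rangle\ge0$. Adding these inequalities,

$$\langle y-x^*,x^*-p_j\rangle\ge0.\tag{3.8}$$

Consequently,

$$\|y-x^*\|^2+\|x^*-p_j\|^2\le\|y-p_j\|^2=\|y\|^2-\|p_j\|^2,$$

which is (2.2). Next, take the inner product of $y-x^*=(1-\lambda_j)(x_j-x^*)+\lambda_j(p_j-x^*)$ with $y-x^*$. By (3.8) and the Cauchy–Schwarz inequality, we obtain (2.1).

(ii) We may assume $k\ge2$. Let $V$ be the number of nonempty faces of $K$ that lie in some $H_i$ with $c_i<0$. We show that

$$2k-n-1\le V.\tag{3.9}$$

For $1\le j<k$, let $E_j$ be the smallest face containing $x_j$, and let $F_j$ be the smallest face containing $[x_j,x_{j+1}]$. Choose a chain of faces from $E_j$ to $F_j$ with one face of each intermediate dimension.

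If $F$ belongs to this chain, then $J=\{i\mid F\subset H_i\}$ satisfies $I_j\subset J\subset I(x_j)$. By Lemma 1, $P_{K(J)}(O)=p_j$. The $p_j$ are distinct by (3.2), so the chains for different $j$ are disjoint. Since $p_j\ne O$, the set $J$ contains an index with $c_i<0$. Hence every face in every chain is counted by $V$.

For $j\le k-2$, Lemma 1 shows that $E_{j+1}$ is a proper face of $F_j$. Also, $\dim E_1\le n-1$ and $\dim F_{k-1}\ge1$. Therefore

$$\begin{aligned}V&\ge\sum_{j=1}^{k-1}(\dim F_j-\dim E_j+1)\\&=(k-1)+\dim F_{k-1}-\dim E_1+\sum_{j=1}^{k-2}(\dim F_j-\dim E_{j+1})\\&\ge(k-1)+1-(n-1)+(k-2),\end{aligned}$$

which is (3.9).

Lemma 2, applied to $K$ and to the faces $K\cap H_i$ with $c_i<0$, gives $V\le\min\{\varphi_n,r_-\varphi_{n-1}\}$. If $r=n$, then $K$ is a translated simplicial cone and $V\le2^n-1$. ∎

*Proof of Theorem 2.* (i) For either parity of $n$, (2.3) gives

$$k\le\frac{n+1}2+\frac{s_n}2\varphi_{2m+1}\le n+s_n2^{2m+1}\binom{r-n+m}m.$$

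Since $n\le2m+2$, the binomial coefficient is at most $(er/m)^m\le e(2er/n)^m$. As $2e<6$ and $8e<22$, the upper bound follows.

For the lower bound, define

$$N=\lfloor(r-1)/m\rfloor,\quad N'=1\qquad\text{if }n=2m+1,$$

$$N=\lfloor r/(m+1)\rfloor,\quad N'=\min\{s,N\}\qquad\text{if }n=2m+2.$$

In both cases,

$$N\ge2,\qquad mN+N'\le r,\qquad\lfloor N/2\rfloor\ge\lfloor r/n\rfloor,\qquad N'\ge s_n/n.$$

Start with the plane motion $\zeta$ with $N$ edges, which is a $\delta$-motion for every $\delta>0$. Apply form (A) of Lemma 5 with $N$ half-spaces, $m-1$ times. Then apply form (B) with $N'$ half-spaces. This produces $\delta$-motions with arbitrarily small $\delta$, all with the same trace. The number of bends of that trace is at least

$$\lceil N'/2\rceil\,N\,(\lfloor N/2\rfloor+1)^{m-1}\ge\frac{s_n}{2n}\left(\left\lfloor\frac rn\right\rfloor+1\right)^m.$$

If $N'\ge2$, the normals span $\mathbb R^{2m+2}$. If $N'=1$, the polyhedron is a cylinder in the direction $(d_1,0)$, and we delete that coordinate. The result is a $\delta$-motion in $\mathbb R^{2m+1}$ with the same trace, and its normals span that space.

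Lemma 4 now gives a sequence whose number of steps exceeds the left side of (2.4). By form (B), the point $x=z(0)+w/\kappa$ satisfies all the inequalities except the last $N'$. Thus $r_-\le N'\le s$.

It remains to adjust the parameters. If $n$ is even and $N'=1$, fewer than $r$ half-spaces have been used. In that case, add an orthogonal coordinate $v$ and the constraint $v\le1$, with $v=0$ at both $x$ and $x_0$. Finally, bring the number of half-spaces up to $r$ by adding redundant distant translates that contain $x$. Neither change affects the sequence.

(ii) Take $N=2$, with $\theta_2-\theta_1$ so close to $\pi/2$ that $\langle a_1,a_2\rangle<\eta/2$. Start with $\zeta$ and apply form (A) $\lfloor n/2\rfloor-1$ times. The trace has $2^{\lfloor n/2\rfloor}$ bends. By Lemma 5, the inner products of distinct unit normals can be kept at most $\eta$ in absolute value. Lemma 4 gives $k>2^{\lfloor n/2\rfloor}$.

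There is a recession direction $d$ of $K$ with $\langle w,d\rangle>0$. Optimality of $x^*=P_K(x)$ gives $\langle x-x^*,d\rangle\le0$, and so

$$\langle x^*-x_0,d\rangle\ge\langle w,d\rangle/\kappa\to\infty\qquad(\kappa\to0).$$

The points $x_j$ with $j\le2^{\lfloor n/2\rfloor}$ stay bounded, so (2.5) holds for small $\kappa$. For odd $n$, add one orthogonal coordinate as in (i). ∎

*Proof of Theorem 3.* Put

$$h=\left\lceil\sqrt{\frac{n\log(er/n)}{\log(2n)}}\right\rceil,\qquad L=(2n)^{h-1},\qquad\delta=\frac{\sigma\eta}{2r}\left(\frac{er}n\right)^{-n/h}.$$

Then $L\le A$ and $\delta\ge\sigma\eta/(2rA)$.

Call $(c_1,\dots,c_r)$ *exceptional* if there is a set $I$ with linearly independent normals such that $P_I$ is within $\delta$ of at least $h$ hyperplanes $H_i$ with $i\notin I$. There are at most $(er/n)^n$ choices of $I$, and at most $r^h$ choices of $h$ further indices. The point $P_I$ depends only on the $c_i$ with $i\in I$. By independence, the probability of being exceptional is at most

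$$(er/n)^n\,r^h\,(2\delta/\sigma)^h=\eta^h\le\eta.$$

Suppose that the offsets are not exceptional, and take any starting point. We claim that

$$\sum_{j=a}^{a+L-1}\|p_{j+1}-p_j\|>\delta\qquad\text{whenever }1\le a\le k-1-L.\tag{3.10}$$

Suppose not, and let $B=I_a\cup\dots\cup I_{a+L}$. Every $H_i$ with $i\in B$ contains one of $p_a,\dots,p_{a+L}$, so it is within $\delta$ of all of them. Since $p_j=P_{I_j}$, we get $|B\setminus I_j|\le h-1$ for $a\le j\le a+L$. In particular, $|B|\le n+h-2$.

By (3.2), the $L+1$ sets $B\setminus I_j$ are distinct. If $h\le n$, however, $B$ has at most $(|B|+1)^{h-1}\le L$ subsets of size at most $h-1$. If $h>n$, it has at most $2^{|B|}\le4^{h-1}\le L$ subsets altogether. This contradiction proves (3.10).

By (3.10), (3.2), and the Cauchy–Schwarz inequality, $\|p_j\|^2$ increases by more than $\delta^2/L$ over any $L$ consecutive steps. Since $K\subset K(I_j)$, it never exceeds $\|x^*\|^2$. Thus $\lfloor(k-2)/L\rfloor\le L\|x^*\|^2/\delta^2$, and

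$$k\le1+L+L^2\|x^*\|^2/\delta^2.$$

This implies (2.6). ∎

*Proof of Theorem 4.* (a) *The system.* Let $d=\lfloor\sqrt n/12\rfloor$ and $T=35d$. Then $(2/3)^T\le\varepsilon^d$ and $4d(1+T)\le n$. Among the $n$ indices, designate *main* indices $(\ell,i)$ and *auxiliary* indices $(\ell,i,q)$, where $1\le\ell\le d$, $1\le i\le4$, and $1\le q\le T$.

Let $G$ be the symmetric matrix with unit diagonal whose only other nonzero entries are, up to symmetry,

$$G_{(\ell+1,i),(\ell,j)}=(-1)^{j-1}\varepsilon\beta_i\quad(\ell<d),\qquad G_{(\ell,i),(\ell,i,q)}=\varepsilon(2/3)^q.$$

In each row, the absolute values of the off-diagonal entries sum to at most $13\varepsilon$. Hence $G$ is the Gram matrix of a basis of unit vectors $f_a$, and its eigenvalues exceed $1/2$. Define the cube $Q$ by

$$-\varepsilon^\ell-\varepsilon\le c_{\ell,i}\le-\varepsilon^\ell\quad\text{for main indices},\qquad-1\le c_a\le-1+\varepsilon\quad\text{otherwise}.$$

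Fix $c\in Q$. All $c_a$ are negative, so $O\notin K$. The common point of all the $H_a$ lies in $K$ and has squared norm $c^{\mathsf T}G^{-1}c\le2n$. Thus $0<\|x^*\|\le\sqrt{2n}$.

For the curve of Lemma 3, put $S_a=e^t(c_a-\langle y(t),f_a\rangle)$, and use $\tau=e^t-1$ as the time variable. Then (3.3) becomes

$$S'=c+G\Lambda,\qquad S\ge0,\quad\Lambda\ge0,\quad\Lambda_aS_a=0.\tag{3.11}$$

The function $S$ is piecewise affine in $\tau$, and every $S(0)\ge0$ comes from some $x_0\in K$. We work on $0\le\tau\le1$. Where $\Lambda_a>0$, we have $S_a'=0$. Therefore

$$\Lambda_a\le|S_a'-\Lambda_a|=\Bigl|c_a+\sum_{b\ne a}G_{ab}\Lambda_b\Bigr|.\tag{3.12}$$

In particular, $\max_a\Lambda_a\le1+13\varepsilon\max_a\Lambda_a$, so all $\Lambda_a\le2$.

(b) *The starting point.* We use the auxiliary indices to cancel the deviation of $c_{\ell,i}$ from $-\varepsilon^\ell$. Fix $(\ell,i)$, and put

$$\rho_0=-c_{\ell,i}-\varepsilon^\ell\in[0,\varepsilon],\qquad\omega_q=\varepsilon(2/3)^q|c_{\ell,i,q}|.$$

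For $q=1,\dots,T$ in turn, if $\rho_{q-1}\ge\omega_q$, *select* $(\ell,i,q)$ and put $\rho_q=\rho_{q-1}-\omega_q$. Otherwise put $\rho_q=\rho_{q-1}$.

By induction, $0\le\rho_q\le\varepsilon(2/3)^q$. Indeed, in the first case $\rho_q\le\varepsilon(2/3)^q(\frac32-1+\varepsilon)$, and in the second case $\rho_q<\omega_q$. Consequently,

$$c_{\ell,i}+\sum_{q\text{ selected}}\omega_q=-\varepsilon^\ell-\rho_T,\qquad0\le\rho_T\le\varepsilon^{d+1}.\tag{3.13}$$

Choose the initial values as follows:

- $S_{1,i}(0)=\varepsilon i/10$;
- $S_a(0)=0$ for the other main indices and for the selected auxiliary indices;
- $S_a(0)=2$ for all remaining indices.

In the last group, $S_a'\ge-1$, so $S_a>0$ and $\Lambda_a=0$ throughout $[0,1]$. For a selected index, $S_a'-\Lambda_a\le-1+3\varepsilon<0$. Hence $S_a$ remains zero, and

$$\Lambda_{\ell,i,q}=|c_{\ell,i,q}|-\varepsilon(2/3)^q\Lambda_{\ell,i}.\tag{3.14}$$

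(c) *The main indices.* Put

$$s_{\ell,i}=\varepsilon^{-\ell}S_{\ell,i},\qquad\mu_{\ell,i}=\varepsilon^{-\ell}\Lambda_{\ell,i},\qquad u_\ell=\sum_{i=1}^4(-1)^{i-1}\mu_{\ell,i},\qquad M_\ell=\max_i\mu_{\ell,i},$$

with $u_0=M_{d+1}=0$. Substitute (3.13) and (3.14) into (3.11). Since $\sum_q(4/9)^q<1$ and $\sum_i\beta_i=5$, we get

$$s_{\ell,i}'-\mu_{\ell,i}=-1+\beta_iu_{\ell-1}\pm\bigl(\varepsilon+\varepsilon^2M_\ell+5\varepsilon^2M_{\ell+1}\bigr).\tag{3.15}$$

We show by downward induction that $M_\ell\le2+2|u_{\ell-1}|$. This is trivial for $\ell=d+1$. If it holds for $\ell+1$, then $M_{\ell+1}\le2+4M_\ell$, because $|u_\ell|\le2M_\ell$. Now (3.12) and (3.15) give

$$(1-21\varepsilon^2)M_\ell\le1+\varepsilon+10\varepsilon^2+1.4|u_{\ell-1}|,$$

which proves the assertion for $\ell$.

Whenever $|u_{\ell-1}|\le2$, we therefore have $M_\ell\le6$ and $M_{\ell+1}\le26$. The error in (3.15) is then at most $2\varepsilon$, so level $\ell$ satisfies (3.7) with $u=u_{\ell-1}$.

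By Lemma 6(b), $u_1$ is a train of two pulses. A train is bounded by $2$ in absolute value, so Lemma 6(a) shows inductively that $u_\ell$ is a train of $2^\ell$ pulses. The function $u_d$, and hence $\Lambda$, jumps at the end of each of its $2^d$ pulses. By Lemma 3, $k\ge2^d$. ∎

Two questions remain open. First, our bounds do not determine the base of the exponential growth in $n$: for $r=n$, the worst case lies between $2^{\lfloor n/2\rfloor}+1$ and $2^{n-1}+n/2$. Second, the starting point in Theorem 4 depends on the offsets. We do not know whether $A$ in (2.6) can be replaced by a polynomial in $n$ and $r$ when the starting point is fixed before the offsets are drawn.
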